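# Bregman Divergences, Exponential Families and Their Envelopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The densities of a regular exponential family factor as $\exp(-d_\phi(z,x))\,b_\phi(z)$, where $d_\phi$ is a Bregman divergence. Banerjee, Merugu, Dhillon and Ghosh proved that the first factor gives a bijection between regular families and regular Bregman divergences, a class defined by a positive definiteness condition on the conjugate of $\phi$. We study the measure defined by the second factor, which we call the envelope. On the real line, we extend their theorem to a three-way bijection between exponential families, normalizable Bregman divergences and an explicit class of measures. The families need not be regular, steep or full. The measures are constrained only through their total mass, local finiteness and atoms, and their tails show whether the family is regular. In higher dimensions the envelope alone cannot determine the family, and we prove bijections in three settings by adding the missing data. These include all regular families with finite envelope.

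**Keywords:** Bregman divergences, exponential families, Legendre duality, normalized maximum likelihood, soft clustering

## 1. Introduction

Hard clustering with centroids can use any Bregman divergence. Soft clustering also needs a probability model, that is, a measure $b$ such that

$$\int e^{-d_\phi(z,x)}\,b(dz)=1\qquad\text{for every cluster representative }x. \tag{1}$$

Banerjee et al. (2005, Theorems 4 and 6) obtain such pairs $(d_\phi,b)$ from regular exponential families. They show that the map from a family to its divergence is a bijection onto the *regular* Bregman divergences.

Their theorem has two limitations. It covers only full families with an open parameter space. It also describes its range indirectly: regularity of $d_\phi$ requires $e^{\phi^*}$ to be exponentially convex, which by Devinatz (1955) amounts to requiring that it be a Laplace transform.

Equation (1) can also be read with $b$ given and $\phi$ unknown. This suggests a question: *which measures normalize a Bregman divergence, and can one measure normalize two of them?* We answer it completely on the line. Each measure in an elementary class normalizes exactly one divergence, and no other measure normalizes any. In particular, the regular Bregman divergences on the line acquire a parametrization that involves no positive definiteness condition.

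### 1.1 Contributions

1. Our main result (Theorem 3, Section 4) is a bijection among all exponential families on $\mathbb R$, all normalizable Bregman divergences on $\mathbb R$, and all *admissible* measures. A measure is admissible if it has total mass greater than one and lives on the closure of an open interval $J$, subject to two conditions. Inside $J$ it is locally finite with atoms smaller than one. Each finite endpoint of $J$ is either a unit atom with finite mass nearby, or a non-atom with infinite mass nearby.

2. The same theorem identifies the regular, steep and full families from the tails of the measure. On regular families, the map to divergences is that of Banerjee et al. (2005).

3. In every dimension, we show that the envelope can be prescribed freely on a bounded set while the base measure is held fixed elsewhere, provided the parameter space contains arbitrarily large balls (Theorem 1, Section 3). This classifies the regular families with finite envelope (Corollary 1).

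4. In every dimension, for a fixed compact convex parameter set, every nondegenerate probability distribution is the normalized envelope of exactly one family (Theorem 2).

Throughout, measures are nonnegative and Borel, and $L_\nu(\theta)=\int e^{\langle\theta,z\rangle}\nu(dz)$. The convex conjugate of $f$ is $f^*$. The *convex support* of a measure is the closed convex hull of its support. A measure is *nondegenerate* if it is not concentrated on an affine hyperplane.

## 2. Preliminaries

**Definition 1** Let $\nu$ be a nondegenerate measure on $\mathbb R^d$ and let $H$ be a closed convex set. Suppose that $\Theta=\{\theta\in H:L_\nu(\theta)<\infty\}$ has nonempty interior. Put $\psi=\log L_\nu$ on $\Theta$ and $\psi=+\infty$ elsewhere. The *exponential family* $\mathcal F(\nu,H)$ is the set of distributions

$$P_\theta(dz)=e^{\langle\theta,z\rangle-\psi(\theta)}\nu(dz),\qquad\theta\in\Theta .$$

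Its *generator* is $\phi=\psi^*$. The family is *full* if $\Theta=\{L_\nu<\infty\}$, and *regular* if it is full and $\Theta$ is open. It is *steep* if $\|\nabla\psi\|\to\infty$ at each boundary point of $\Theta$.

We use the following standard facts (Barndorff-Nielsen, 1978, Chapters 7–9; Rockafellar, 1970, Section 26).

- The function $\psi$ is closed, strictly convex on $\Theta$ and analytic on $\operatorname{int}\Theta$. Its gradient and Hessian there are the mean and covariance of $P_\theta$. It determines $\nu$.
- The set $J=\operatorname{int}\operatorname{dom}\phi$ contains the interior of the convex support of $\nu$.
- The generator is *essentially smooth*: it is differentiable on $J$, and $\|\nabla\phi\|\to\infty$ at each boundary point of $J$.
- Every closed, essentially smooth convex $\phi$ satisfies $\operatorname{int}\operatorname{dom}\phi^*\subseteq\nabla\phi(J)\subseteq\operatorname{dom}\phi^*$.

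A family determines $\nu$ up to multiplication by the exponential of an affine function, and hence determines $\phi$ up to an affine term. The next two objects do not depend on this choice.

**Definition 2** Let $\phi$ be closed, convex and essentially smooth, with $J=\operatorname{int}\operatorname{dom}\phi$ and $\operatorname{int}\operatorname{dom}\phi^*$ nonempty. Its *Bregman divergence* is

$$d_\phi(z,x)=\phi(z)-\phi(x)-\langle z-x,\nabla\phi(x)\rangle,\qquad z\in\operatorname{dom}\phi,\ x\in J.$$

It is *normalizable* if some measure $b$ on $\operatorname{dom}\phi$ satisfies (1) for all $x\in J$.

We do not require strict convexity, since it fails for generators of families that are not steep.

**Definition 3** If $\nu$ is concentrated on $\operatorname{dom}\phi$, the *envelope* of the family is

$$b=e^{\phi}\nu=\Big(\sup_{\theta\in\Theta}\frac{dP_\theta}{d\nu}\Big)\nu .$$

Writing $P^x=P_{\nabla\phi(x)}$ for $x\in J$, we have

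$$P^x=e^{-d_\phi(\cdot,x)}\,b,\qquad\text{and}\qquad P_\theta\le b\ \text{ for all }\theta\in\Theta. \tag{2}$$

Table 1 lists some envelopes.

**Table 1:** Envelopes of some families on the line.

| Family | $J$ | Envelope |
|---|---|---|
| Gaussian, variance $\sigma^2$ | $\mathbb R$ | $(2\pi\sigma^2)^{-1/2}\,dz$ |
| Gamma, shape $k$ | $(0,\infty)$ | $k^ke^{-k}\Gamma(k)^{-1}\,dz/z$ |
| Poisson | $(0,\infty)$ | $\sum_{n\ge0}(n^ne^{-n}/n!)\,\delta_n$ |
| Bernoulli | $(0,1)$ | $\delta_0+\delta_1$ |
| Gaussian, variance 1, mean in $[-1,1]$ | $\mathbb R$ | $(2\pi)^{-1/2}e^{-(\lvert z\rvert-1)_+^2/2}\,dz$ |

The link between families and normalizable divergences follows directly from Legendre duality.

**Proposition 1** *The map $\mathcal F\mapsto d_\phi$ is a bijection from the families that have an envelope onto the normalizable Bregman divergences. The normalizing measure is unique and equals the envelope.*

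**Proof** By (2), the divergence of such a family is normalizable. The divergence determines $\phi$ up to an affine term, so it determines the family.

Conversely, suppose (1) holds and put $\nu=e^{-\phi}b$. Then $\log L_\nu=\phi^*$ on $\nabla\phi(J)$, and so on $\operatorname{int}\operatorname{dom}\phi^*$. This determines $\nu$. Essential smoothness of $\phi$ makes $\phi^*$ strictly convex on that set, so $\nu$ is nondegenerate. Take $H=\operatorname{cl}\operatorname{dom}\phi^*$. The closed convex functions $\psi$ and $\phi^*$ agree on $\operatorname{int}H$ and are infinite outside $H$, so they are equal. Hence $\mathcal F(\nu,H)$ has generator $\phi$ and envelope $b$. ■

The rest of the paper concerns the map $\mathcal F\mapsto b$.

**Example 1** For $d\ge2$ this map is not injective. Gaussian location families whose covariances have the same determinant have the same envelope. Likewise, every full family with support $\{0,1\}^2$ has counting measure as its envelope, whatever its odds ratio.

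## 3. Prescribing the Envelope in $\mathbb R^d$

By Example 1, a bijection in higher dimensions needs data beyond the envelope. We first fix part of the base measure, and then fix the parameter set.

### 3.1 Envelopes on a Bounded Set

**Theorem 1** *Let $\nu_0$ generate a full family with generator $\phi_0$, whose parameter space $\Theta$ contains balls of arbitrarily large radius. Let $E$ be a bounded Borel set with $\nu_0(E)=0$ and $\phi_0\le B<\infty$ on $E$. For a finite measure $\sigma$ on $E$, let $\phi_\sigma$ be the generator of $\mathcal F(\nu_0+\sigma,\mathbb R^d)$. Then*

$$\sigma\longmapsto e^{\phi_\sigma}\sigma$$

*is a bijection from the finite measures on $E$ onto the finite measures on $E$ whose atoms all have mass less than one.*

**Proof** Since $E$ is bounded, adding $\sigma$ does not change $\Theta$. On $E$, the function $\phi_\sigma$ is at most $B$ and has an affine minorant, so it is bounded. From $\phi_0\le B$ we get $L_\sigma\le e^B\sigma(E)L_{\nu_0}$. The members of the new family therefore satisfy

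$$P_\theta(E)\le\frac{e^B\sigma(E)}{1+e^B\sigma(E)}<1. \tag{3}$$

The measure $e^{\phi_\sigma}\sigma$ gives a point $z\in E$ the mass $\sup_\theta P_\theta(\{z\})$. So the map takes values in the stated class.

Fix a measure $a$ in that class. For a bounded Borel function $u$ on $E$, let $Su$ be the restriction of $\phi_{e^{-u}a}$ to $E$. The preimages of $a$ are exactly the measures $e^{-u}a$ with $Su=u$.

We claim that $S$ is a strict contraction in the supremum norm on each set $\{u\ge-m\}$. For $u,u'$ in this set, put $u_s=(1-s)u+su'$. By (3),

$$\Big|\frac{\partial}{\partial s}\log L_{\nu_0+e^{-u_s}a}(\theta)\Big|\le\frac{C}{1+C}\|u-u'\|_\infty,\qquad C=e^{B+m}a(E).$$

Conjugation does not increase uniform distances, so the claim follows. In particular, $S$ has at most one fixed point.

It remains to find an invariant set. As $\lambda\to\infty$, the continuous functions $x\mapsto\int e^{-\lambda\|z-x\|^2}a(dz)$ decrease to $a(\{x\})<1$. By compactness of $\operatorname{cl}E$, there is $\lambda$ with

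$$r:=\max_{x\in\operatorname{cl}E}\int e^{-\lambda\|z-x\|^2}a(dz)<1 .$$

Put $\chi(z)=\lambda\|z\|^2+\langle\theta_0,z\rangle$, choosing $\theta_0$ so that $\nabla\chi(\operatorname{cl}E)\subset\operatorname{int}\Theta$. Suppose $u\ge\chi-m$. For $x\in E$ and $\theta=\nabla\chi(x)$,

$$L_{\nu_0}(\theta)+L_{e^{-u}a}(\theta)\le(C'+re^m)\,e^{\langle\theta,x\rangle-\chi(x)},$$

where $C'$ does not depend on $x$, $u$ or $m$. Hence $Su\ge\chi-\log(C'+re^m)$, which is at least $\chi-m$ for large $m$. For such $m$, the set $\{\chi-m\le u\le B\}$ is nonempty, closed and invariant. Banach's fixed point theorem completes the proof. ■

The theorem applies to any full family whose parameter space contains arbitrarily large balls. Take for $E$ any compact subset of the interior of the convex support, and for $\nu_0$ the base measure outside $E$. Removing $E$ leaves the convex support unchanged, so $\phi_0$ is bounded on $E$.

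Some condition on $\Theta$ is necessary. If $\Theta$ is bounded, (2) gives $b(E)\le\exp(\operatorname{diam}\Theta\cdot\operatorname{diam}E)$.

**Corollary 1** *The regular families on $\mathbb R^d$ with finite envelope are in bijection with the pairs $(b,g)$ such that:*

*(i) $b$ is a finite measure whose convex support is a $d$-dimensional polytope, with mass one at each vertex and mass less than one at every other point;*

*(ii) $g$ is a real function on the vertices, taken modulo affine functions.*

*Here $b$ is the envelope and $g$ is the restriction of the generator. If the polytope is a simplex, $b$ alone determines the family.*

**Proof** Let a regular family have finite envelope $b$. The densities $dP_\theta/db$ are at most one, so by dominated convergence they cannot tend to zero pointwise. They would do so at a boundary point of $\Theta$, where $\psi\to\infty$. Thus $\Theta=\mathbb R^d$, and $\nu$ is finite.

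For a unit vector $u$, we have $P_{tu}(\langle u,z\rangle\le s)\to0$ as $t\to\infty$ whenever $s$ is below the supremum of $\langle u,z\rangle$ on the support. Hence $b(\langle u,z\rangle>s)\ge1$ for such $s$. As $b$ is finite, the convex support $K$ is compact and each exposed point of $K$ has $b$-mass at least one. There are therefore finitely many exposed points. They are dense among the extreme points (Rockafellar, 1970, Theorem 18.6), so $K$ is a polytope and its vertices are atoms of $\nu$.

Now let $\nu$ be any finite measure on a $d$-dimensional polytope $K$ with an atom at each vertex $v$. Its full family is regular and $\sup_\theta P_\theta(\{v\})=1$, that is, $\phi(v)=-\log\nu(\{v\})$. So prescribing $g$ means prescribing the vertex part $\nu_0=\sum_ve^{-g(v)}\delta_v$ of $\nu$. Since $\phi_0\le\max g$ on $K$, Theorem 1 applies with $E$ equal to $K$ minus its vertices. Adding an affine function to $g$ only tilts and rescales $\nu$. ■

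### 3.2 Compact Parameter Sets

A finite envelope divided by its total mass is the normalized maximum likelihood distribution of the family (Shtarkov, 1987).

**Theorem 2** *Let $H\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $q$ be a nondegenerate probability measure. Exactly one family with parameter set $\Theta=H$ has an envelope of the form $Cq$ with $C<\infty$.*

**Proof** When $\Theta=H$, the generator is finite and $r$-Lipschitz on $\mathbb R^d$, where $r=\max_H\|\theta\|$.

We start with a convergence statement. Suppose that families with parameter set $H$ have envelopes $h_nq$, with $h_n$ uniformly bounded. Suppose also that $h_n\to h$ and $\phi_n\to\phi$ pointwise, with $\phi$ finite. Then

$$\psi_n\to\log L_{e^{-\phi}hq}\ \text{ uniformly on }H,\text{ and the limit is finite and continuous.} \tag{4}$$

To see this, let $\theta_n\to\theta$ in $H$. Since $\psi_n\ge-\phi_n(0)$, any limit point $\ell$ of $\psi_n(\theta_n)$ lies in $(-\infty,\infty]$. The integrands in

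$$1=\int e^{\langle\theta_n,z\rangle-\psi_n(\theta_n)-\phi_n(z)}h_n(z)\,q(dz)$$

are uniformly bounded. Dominated convergence shows that $\ell$ is finite and equals $\log L_{e^{-\phi}hq}(\theta)$. Convergence along all such sequences in a compact set gives (4). Taking a constant sequence shows that $\psi$ is continuous on $H$ whenever the envelope is $Cq$.

*Uniqueness.* Suppose two families have envelopes $C_1q$ and $C_2q$, with $C_1\le C_2$. Rescale the base measures so that $\max_H(\psi_1-\psi_2)=0$, attained at $\theta$. Then $\phi_1\ge\phi_2$, while

$$C_1\int e^{\langle\theta,z\rangle-\phi_1}dq=C_2\int e^{\langle\theta,z\rangle-\phi_2}dq .$$

This forces $C_1=C_2$ and $\phi_1=\phi_2$ $q$-almost everywhere. The base measures are therefore equal.

*Existence.* Let $q_n$ be the restriction of $q$ to the ball of radius $n$ about the origin. It is nondegenerate for large $n$. Fix $\theta_0\in H$. The $n$-Lipschitz functions on $H$ that vanish at $\theta_0$ form a compact convex subset of $C(H)$. With $u^*(z)=\max_H(\langle\theta,z\rangle-u(\theta))$, the map

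$$u\longmapsto\log L_{e^{-u^*}q_n}-\log L_{e^{-u^*}q_n}(\theta_0)$$

sends this set continuously into itself. Schauder's theorem gives a fixed point, and thus a family with envelope $C_nq_n$.

Rescale its base measure so that $\phi_n(0)=0$. Equation (1) at $x=0$ gives

$$1\le C_n\le\Big(\int e^{-2r\|z\|}dq_n\Big)^{-1}.$$

Along a subsequence, $C_n\to C$ and $\phi_n\to\phi$ locally uniformly. By (4), $\psi_n$ converges uniformly to the cumulant function $\psi$ of $\mathcal F(Ce^{-\phi}q,H)$. Hence $\psi^*=\lim\phi_n=\phi$, and the envelope of this family is $Cq$. ■

## 4. The Bijection on the Real Line

On the line no additional data are needed, even when the envelope is infinite.

### 4.1 Admissible Measures

**Definition 4** A measure $b$ on $\mathbb R$ is *admissible* if $b(\mathbb R)>1$ and there is a nonempty open interval $J=(\alpha,\beta)$, possibly unbounded, such that:

(A1) $b$ is concentrated on $\operatorname{cl}J$, is finite on compact subsets of $J$, and has $b(\{z\})<1$ for all $z\in J$;

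(A2) each finite endpoint $e$ of $J$ either has $b(\{e\})=1$ and a neighborhood of finite mass, or has $b(\{e\})=0$ and no neighborhood of finite mass.

The measure determines the interval. Indeed, suppose $(\alpha',\beta')$ also works and $\beta<\beta'$. Then (A2) for $J$ and (A1) for $(\alpha',\beta')$ force $\beta\le\alpha'$. So $b$ is concentrated on $\{\beta\}$ and has mass at most one, a contradiction. The left endpoints agree by symmetry.

**Theorem 3** *Every exponential family on $\mathbb R$ has an envelope. The maps $\mathcal F\mapsto d_\phi$ and $\mathcal F\mapsto b$ are bijections between:*

*(i) exponential families on $\mathbb R$;*

*(ii) normalizable Bregman divergences on $\mathbb R$;*

*(iii) admissible measures.*

*The interval of $b$ is $\operatorname{int}\operatorname{dom}\phi$. Moreover, the family is*

- *regular if and only if $\int db$ diverges at each infinite end of $J$;*
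- *steep if and only if $\int|z|\,db$ diverges at each infinite end of $J$;*
- *full if and only if $\int e^{\varepsilon|z|}db$ diverges at each infinite end of $J$ for every $\varepsilon>0$.*

We prove injectivity of $\mathcal F\mapsto b$ in Section 4.2 and surjectivity in Section 4.3.

For a family on the line, let $M=\psi'(\operatorname{int}\Theta)\subseteq J$ be its open interval of means. For $x\in M$, the distribution $P^x$ has mean $x$ and variance $V(x)=1/\phi''(x)$. On each component of $J\setminus M$ the function $\phi'$ is constant, and we set $\phi''=0$ there. Thus $\phi'$ is locally absolutely continuous on $J$. We write

$$\tau=\sup\Theta=\sup_J\phi' .$$

The next two lemmas are proved in Appendix A. Each has a mirror image at the left end.

**Lemma 1** *(a) If $\tau\in\Theta$, then $\beta=\infty$ and $\sup M$ is the mean of $P_\tau$, possibly infinite. Near $+\infty$ we have $P_\tau\le b\le CP_\tau$ for some constant $C$.*

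*(b) If $\tau\notin\Theta$, then $\beta=\sup M=\sup\operatorname{supp}\nu$. If also $\beta<\infty$, then $\tau=\infty$ and $\phi(\beta)=-\log\nu(\{\beta\})\in(-\infty,\infty]$. When $\beta$ is an atom of $\nu$, we have $b(\{\beta\})=1$ and $b$ is finite near $\beta$. Otherwise $b((y,\beta))=\infty$ for all $y<\beta$.*

**Lemma 2** *For $x\le z$ in $J$, we have $P^x([z,\infty))\le e^{-d_\phi(z,x)}$. Consequently $\int d_\phi(\cdot,x)\,dP^x\le2$.*

We also need a quantitative comparison of variances, proved in Appendix B.

**Lemma 3** *Let $Q$ and $P=\rho Q$ be probability measures on an interval $D$, with the same mean $x$ and with finite positive variances $V$ and $V'$ respectively. Suppose $\rho$ is continuous and convex on $D$.*

*(a) We have $V\le V'$, with equality only if $P=Q$.*

*(b) Suppose $D\subseteq[0,\infty)$, and $\rho\le1-\kappa$ on an interval $I$ with $x\in I\subseteq D$, where $0<\kappa<1$. Then*

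$$x\Big(1-\frac V{V'}\Big)\ge\frac\kappa{13}\int\operatorname{dist}(z,\mathbb R\setminus I)\,Q(dz).$$

### 4.2 The Envelope Determines the Family

The uniqueness arguments of Section 3 rely on the difference of two generators being bounded, which is not known here. We instead build a third family from the larger of the two second derivatives, and show that it cannot be strictly more concentrated than both.

**Proposition 2** *Two exponential families on $\mathbb R$ with the same envelope are equal.*

**Proof** Let $\mathcal F_1$ and $\mathcal F_2$ have envelope $b$. Subscripts refer to the family, and $d_i=d_{\phi_i}$. By Lemma 1, the envelope determines $J$. It also determines $D=\operatorname{dom}\phi_i$, which is $J$ together with those endpoints that are atoms of $b$. Fix $x_0\in J$ and normalize so that $\phi_i(x_0)=\phi_i'(x_0)=0$.

*Step 1: a third family.* Define $\Phi$ on $J$ by

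$$\Phi''=\max(\phi_1'',\phi_2''),\qquad\Phi(x_0)=\Phi'(x_0)=0.$$

Extend it by limits to the endpoints of $J$, and by $+\infty$ beyond them. The functions $\Phi-\phi_i$ and $\phi_1+\phi_2-\Phi$ are convex on $J$. Hence $\operatorname{dom}\Phi=D$ and

$$d_i\le d_\Phi\le d_1+d_2 . \tag{5}$$

Put $\nu_0=e^{-\Phi}b$. By (1) and (5),

$$\log L_{\nu_0}(\Phi'(x))\le x\Phi'(x)-\Phi(x),\qquad x\in J.$$

So $\mathcal F_0=\mathcal F(\nu_0,\operatorname{cl}\Phi'(J))$ is an exponential family, and its generator satisfies $\phi_0\ge\Phi$ on $J$. Also $\tau_0=\sup\Phi'$ lies between $\max(\tau_1,\tau_2)$ and $\tau_1+\tau_2$.

The interval of $\mathcal F_0$ is again $J$. If $\beta<\infty$, then $\tau_1=\tau_0=\infty$, and Lemma 1 gives $\beta_0=\sup\operatorname{supp}b=\beta$. If $\beta_0<\infty$, then $\tau_0=\infty$, so $\tau_1$ or $\tau_2$ is infinite and the same conclusion holds. The left end is symmetric. Define

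$$f=\phi_0-\Phi\ge0\quad\text{on }J .$$

The envelope of $\mathcal F_0$ equals $e^fb$ on $J$.

*Step 2: $f$ is convex.* We first show that $M_i\subseteq M_0$ for $i=1,2$. If $\tau_0\notin\Theta_0$, then $\sup M_0=\beta\ge\sup M_i$. Suppose $\tau_0\in\Theta_0$ and let $x\in M_i$. The function $\Phi'-\phi_i'$ increases to $\tau_0-\tau_i$. So the logarithm of $dP_{0,\tau_0}/dP_i^x$ has derivative

$$\tau_0-\phi_i'(x)-(\Phi'-\phi_i')(z)\ge\tau_i-\phi_i'(x)\ge0 .$$

Reweighting by a nondecreasing density cannot lower the mean, so $\sup M_0\ge x$. Together with the same argument at the left end, this gives the inclusion.

For $x\in M_i$, both $P_0^x$ and $P_i^x$ have mean $x$. The logarithm of $\rho_i=dP_i^x/dP_0^x$ is $\Phi-\phi_i$ plus an affine function, so $\rho_i$ is continuous and convex on $D$. Lemma 3(a) gives $V_0(x)\le V_i(x)$. Hence $\phi_0''\ge\phi_i''$ throughout $J$, and $f''\ge0$.

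*Step 3: if $b((y,\beta))=\infty$ for all $y<\beta$, then $f\le4$ near $\beta$.* In this case Lemma 1 gives $\sup M_1=\sup M_2=\beta$. Let $\xi:[0,\infty)\to[x_0,\beta)$ be a nondecreasing map that carries Lebesgue measure to the restriction of $b$ to $[x_0,\beta)$. Let $U_s$ be the image under $\xi$ of Lebesgue measure on $[s,s+1]$.

The mean of $U_s$ is continuous in $s$, is less than $\beta$, and tends to $\beta$. So every $x$ close enough to $\beta$ lies in $M_1\cap M_2$ and is the mean of some $U=U_s$. Put $p=\xi(s)$ and $r=\xi(s+1)$. Then $p<r$, because $b(\{p\})=P_1^p(\{p\})<1$. The density $u=dU/db$ is at most one, equals one on $(p,r)$, and vanishes outside $[p,r]$.

Let $h=d_i(\cdot,x)$, and let $\ell$ be the affine function that agrees with $h$ at $p$ and $r$. By convexity, $(h-\ell)(e^{-h}-u)\ge0$ on $D$. Integrate this against $b$. The terms containing $\ell$ cancel, since $U$ and $P_i^x$ have the same mean. Lemma 2 then gives

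$$\int d_i(\cdot,x)\,dU\le\int d_i(\cdot,x)\,dP_i^x\le2 .$$

Since $U\le b$, Jensen's inequality gives $\log L_{\nu_0}(\theta)\ge\theta x-\int\Phi\,dU$ for every $\theta$. Thus $\phi_0(x)\le\int\Phi\,dU$, and by (5),

$$f(x)\le\int d_\Phi(\cdot,x)\,dU\le4 .$$

*Step 4: $f$ tends to zero at every finite endpoint of $J$.* If the endpoint $e$ is an atom, then $b(\{e\})=1$ and Lemma 1 gives $\phi_0(e)=-\log\nu_0(\{e\})=\Phi(e)$. Closed convex functions on the line are continuous on their domains, so $f\to0$.

Now suppose the endpoint is not an atom. After a translation and, if needed, a reflection, it is $\alpha=0$. Then $b((0,y))=\infty$ for all $y>0$. Also $\phi_0(z)\to\infty$ and $\phi_0'(z)\to-\infty$ as $z\downarrow0$. By Step 2 and the mirror image of Step 3, the limit $f(0+)$ exists and is finite.

Assume for a contradiction that $f(0+)=4t>0$. Choose $\delta$ so that $(0,\delta]\subset M_1\cap M_2$ and $f\ge3t$ on $(0,\delta]$. Taylor's formula and monotone convergence give

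$$\int_0^\delta xf''(x)\,dx=f(0+)-f(\delta)+\delta f'(\delta)<\infty . \tag{6}$$

For $x\in(0,\delta)$, define

$$I_x=\{z\in(0,\delta]:d_0(z,x)\le2t\},\qquad A(x)=\int\operatorname{dist}(z,\mathbb R\setminus I_x)\,P_0^x(dz).$$

The set $I_x$ is an interval containing $x$. On it, for $i=1,2$,

$$\rho_i(z)=\exp\big(-d_i(z,x)+d_0(z,x)-f(z)\big)\le e^{-t}.$$

Choose $i$ with $\Phi''(x)=\phi_i''(x)$. Lemma 3(b) gives

$$xf''(x)=\phi_0''(x)\,x\Big(1-\frac{V_0(x)}{V_i(x)}\Big)\ge\frac{1-e^{-t}}{13}\,A(x)\,\phi_0''(x). \tag{7}$$

We show that the right side has infinite integral. Choose $\delta'\in(0,\delta)$ so that $d_0(z,\delta)>t$ for all $z\in(0,\delta')$, and fix such a $z$. The function $x\mapsto d_0(z,x)$ decreases from $\infty$ to $0$ on $(0,z]$ and increases on $[z,\delta]$. So there are points $0<x_-<z<x_+<\delta$ with $d_0(z,x_\pm)=t$.

Put $\Delta=\phi_0'(x_+)-\phi_0'(x_-)$. Then $t=d_0(z,x_\pm)\le|z-x_\pm|\Delta$, so $[z-t/\Delta,\,z+t/\Delta]\subseteq[x_-,x_+]$. For $y$ in the smaller interval and $x$ in the larger one,

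$$d_0(y,x)\le d_0(z,x)+\Delta|y-z|\le2t .$$

Hence $\operatorname{dist}(z,\mathbb R\setminus I_x)\ge t/\Delta$ for all $x\in[x_-,x_+]$. For these $x$, the density of $P_0^x$ with respect to $b$ at $z$ is $e^{f(z)-d_0(z,x)}\ge e^{-t}$. Since $\int_{x_-}^{x_+}\phi_0''=\Delta$, Tonelli's theorem yields

$$\int_0^\delta A(x)\phi_0''(x)\,dx\ge te^{-t}\,b((0,\delta'))=\infty .$$

With (7), this contradicts (6).

*Step 5: $f$ is constant.* We check that the nonnegative convex function $f$ is nonincreasing.

- If $\beta<\infty$, this follows from Step 4.
- If $\beta=\infty$ and $\tau_0<\infty$, then $\phi_0'$ and $\Phi'$ both tend to $\tau_0$, so $f'\to0$ at $+\infty$.
- If $\beta=\tau_0=\infty$, then $\tau_1$ or $\tau_2$ is infinite. By Lemma 1 and Step 3, $f$ is bounded near $+\infty$.

The same reasoning at the left end shows that $f$ is nondecreasing.

*Step 6: conclusion.* We now have $\phi_0''=\Phi''$ almost everywhere. Take $x\in M_1$ at which this holds, and take $i$ with $\Phi''(x)=\phi_i''(x)$. This value is positive, so $x\in M_i$ and $V_0(x)=V_i(x)$. By Lemma 3(a), $P_0^x=P_i^x$. Therefore $\Phi-\phi_i$ agrees with an affine function on $D\cap\operatorname{supp}b$.

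Suppose the support has at least three points. A convex function that agrees with an affine function at three points agrees with it between the outer two. So $\Phi-\phi_i$ is affine on the interior of the convex support, which contains $M_1\cup M_2$. Outside $M_1\cup M_2$, both $\Phi''$ and $\phi_i''$ vanish. Hence $\Phi=\phi_i$.

Let $j$ be the other index. Then $\phi_i-\phi_j$ is convex and nonnegative. Equation (1) at $x_0$ gives $\int e^{-\phi_i}db=\int e^{-\phi_j}db=1$, so $\phi_i-\phi_j$ vanishes on $D\cap\operatorname{supp}b$. The three-point argument now gives $\phi_i=\phi_j$, and the families are equal.

Finally, suppose the support is $\{p,r\}$. The values $P_\theta(\{r\})$ form an interval that is relatively closed in $(0,1)$. Its endpoints are $1-b(\{p\})$ and $b(\{r\})$, so $b$ again determines the family. ■

### 4.3 Every Admissible Measure Is an Envelope

**Proposition 3** *Every admissible measure $b$ is the envelope of an exponential family.*

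**Proof** If both endpoints of $J$ are unit atoms, then $b$ is finite and Corollary 1 applies. Otherwise $b(J)>0$, since $b(\mathbb R)>1$.

Fix $x_0\in J$. Put $\alpha_n=\alpha$ if $\alpha$ is an atom, and otherwise choose $\alpha_n\downarrow\alpha$ in $(\alpha,x_0)$. Define $\beta_n$ similarly. By Corollary 1,

$$b_n=b|_{(\alpha_n,\beta_n)}+\delta_{\alpha_n}+\delta_{\beta_n}$$

is the envelope of a regular family. Normalize its generator by $\phi_n(x_0)=\phi_n'(x_0)=0$. Then $\phi_n\ge0$, and $\nu_n=e^{-\phi_n}b_n=P_n^{x_0}$ is a probability measure.

*Step 1: compactness.* Given $y\in J$, use (A1) to choose $r>0$ with $[y-2r,y+2r]\subset J$ and $a=b([y-2r,y+2r])<1$. For large $n$, put $\Delta_n=\phi_n'(y+r)-\phi_n'(y-r)$. Choose $x\in[y-r,y+r]$ at which $\phi_n'$ is the average of these two slopes. Then $d_{\phi_n}(y\pm2r,x)\ge r\Delta_n/2$. By (2) and Lemma 2,

$$1\le a+2e^{-r\Delta_n/2},$$

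so $\Delta_n$ is bounded. Hence the functions $\phi_n'$ are uniformly bounded on each compact subset of $J$, for large $n$.

Pass to a subsequence along which $\phi_n\to\phi$ locally uniformly on $J$, and along which the masses of $\nu_n$ at atomic endpoints of $J$ converge. Let $\nu$ equal $e^{-\phi}b$ on $J$, with these limiting masses at atomic endpoints. Fatou's lemma gives $\nu(\mathbb R)\le1$. Extend $\phi$ by limits to the endpoints of $J$ and by $+\infty$ beyond them. Below, $\phi'$ is its right derivative.

*Step 2: slopes at finite endpoints.* Suppose $\beta<\infty$ and fix $\theta>0$. Since $\psi_n(\theta)\le\theta\beta$,

$$\beta-\psi_n'(\theta)\ge\int(\beta-z)e^{\theta(z-\beta)}\nu_n(dz).$$

Because $b(J)>0$, the right side is at least some $c>0$ for all large $n$. Thus $\phi_n'\ge\theta$ on $(\beta-c,\beta_n)$. As $\theta$ is arbitrary, $\phi'\to\infty$ at $\beta$. The left end is symmetric.

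It follows that $\phi$ is not affine on $J$ if $J\ne\mathbb R$. If $J=\mathbb R$ and $\phi$ were affine, then $\phi=0$ and $b(\mathbb R)=\nu(\mathbb R)\le1$, which is false. So $T=(\inf_J\phi',\sup_J\phi')$ is a nonempty open interval. The behavior of $\phi'$ at finite endpoints also gives $\operatorname{dom}\phi^*\subseteq\operatorname{cl}T$.

*Step 3: no mass is lost.* Let $\theta\in T$. For large $n$, the maximizers of $\theta z-\phi_n(z)$ lie in a fixed compact subset of $J$. Hence $\log L_{\nu_n}(\theta)\to\phi^*(\theta)<\infty$.

We claim that also $L_{\nu_n}(\theta)\to L_\nu(\theta)$. The integrals over compact subintervals of $J$ converge, so by symmetry it suffices to examine the right end.

- If $\beta=\infty$, choose $\varepsilon>0$ with $\theta+\varepsilon\in T$. The integral over $(R,\infty)$ is at most $e^{-\varepsilon R}L_{\nu_n}(\theta+\varepsilon)$, which is uniformly small for large $R$.
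- If $\beta$ is an atom, then $b$ is finite near $\beta$ and $e^{-\phi_n}\le1$, so dominated convergence applies.
- If $\beta$ is finite and not an atom, then $b$ is infinite near $\beta$ while $\int_Je^{-\phi}db\le1$. So $\phi(y)\to\infty$ as $y\uparrow\beta$. For $y\in(x_0,\beta)$, Lemma 2 gives $\limsup_n\nu_n([y,\beta])\le e^{-\phi(y)}$, which tends to zero.

Thus $\log L_\nu=\phi^*$ on $T$.

*Step 4: identification.* If $\nu$ were a point mass, it would sit at some $z_0\in J$, since $\nu(J)>0$. For $\theta\in T$ we would then have

$$\phi^*(\theta)=\theta z_0-\phi(z_0)+\log b(\{z_0\})<\theta z_0-\phi(z_0),$$

which is impossible. So $\mathcal F(\nu,\operatorname{cl}T)$ is an exponential family. Its cumulant function and $\phi^*$ are closed, agree on $T$, and are infinite outside $\operatorname{cl}T$. They are therefore equal, and the generator is $\phi$.

The envelope of this family equals $b$ on $J$. By Lemma 1 it satisfies (A2), which determines its masses at the endpoints from its restriction to $J$. Hence it equals $b$. ■

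**Proof of Theorem 3** By Lemma 1, $\nu$ is concentrated on $\operatorname{dom}\phi$, so the envelope exists. Proposition 1 then gives the bijection between (i) and (ii).

The envelope is finite on compact subsets of $J$, since $\nu$ is locally finite and $\phi$ is continuous there. For $z\in J$ we have $b(\{z\})=P^z(\{z\})<1$. Its total mass exceeds one because it dominates two different probability measures. Lemma 1 gives (A2). So the envelope is admissible, and Propositions 2 and 3 give the bijection between (i) and (iii).

Regularity, steepness and fullness can fail at the right end only if $\tau\in\Theta$. If $\tau\notin\Theta$ and $\beta=\infty$, Lemma 1(b) shows that all three integrals diverge at $+\infty$. If $\tau\in\Theta$, then $\beta=\infty$, regularity fails, and $b$ is comparable to $P_\tau$ near $+\infty$. In that case steepness at $\tau$ means that $P_\tau$ has infinite mean. Fullness at $\tau$ means that $\int e^{\varepsilon z}dP_\tau=\infty$ for all $\varepsilon>0$. These are the stated conditions, and the left end is symmetric. ■

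### 4.4 Examples

**Example 2** The measure $c\sum_{n\in\mathbb Z}\delta_n$ normalizes a Bregman divergence exactly when $0<c<1$. That divergence is unique and regular.

**Example 3** Let $\sigma$ be any finite measure on $(0,1)$ without atoms, for instance a multiple of the Cantor measure. Then $\delta_0+\sigma+\delta_1$ normalizes exactly one Bregman divergence, and it is regular.

**Example 4** For each $c>1$, the measure $c\,dz/(\pi(1+z^2))$ is the envelope of a unique family. This family is steep but not regular. Its generator is strictly convex on $\mathbb R$ and its divergence is an exact negative log-likelihood, although it lies outside the bijection of Banerjee et al. (2005).

## 5. Related Work

The closest earlier result is the bijection of Banerjee et al. (2005), which builds on an observation of Forster and Warmuth (2000) and on Barndorff-Nielsen (1978). Recent work such as Fall et al. (2026) uses it in its original regular form. Frongillo and Reid (2014) relate generalized exponential families to generalized Bregman divergences. The factorization (2) is also the deviance form of an exponential dispersion model (Jørgensen, 1997). Proposition 1 is a routine variant of these results. Families have also been described through their mean value functions (Sampson, 1975) and variance functions (Letac and Mora, 1990; Letac, 2021), both of which are determined by derivatives of $\phi$ or $\psi$.

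The envelope is the unnormalized maximum likelihood measure of Shtarkov (1987). Grünwald and Harremoës (2009) characterize when it is finite for left-truncated families, and Lemma 1 overlaps with their analysis. Other results single out particular families by a normalization property. Examples are exactness of the saddlepoint formula (Blæsild and Jensen, 1985), horizon-independent optimal prediction (Bartlett et al., 2013), and the characterization of the exponential function by Miles and Williamson (1986). To our knowledge, neither the injectivity nor the range of the envelope map had been determined.

Several of our methods adapt known ideas. Laplace's approximation suggests that $b$ has density roughly $(2\pi)^{-d/2}(\det\nabla^2\phi)^{1/2}$, so (1) resembles a Monge–Ampère equation. Theorem 1 is modeled on the Dirichlet problem for that equation (see Gutiérrez, 2001), and Theorem 2 on the problem with prescribed gradient image (Brenier, 1991). The proof of Theorem 2 follows the usual pattern of nonlinear Perron–Frobenius theory. Taking the maximum of two second derivatives is analogous to the inequality of Kato (1972). The two-crossing comparisons in Lemma 3(a) and in Step 3 of Proposition 2 are instances of the cut criterion of Karlin and Novikoff (1963). Lemma 2 is Chernoff's bound.

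## 6. Concluding Remarks

On the line, each factor in $e^{-d_\phi}b$ determines the other, and the possible second factors are described explicitly. One can therefore specify a soft clustering model by choosing an admissible measure for each feature. In the setting of Theorem 1, iterating $S$ computes the matching generator at a geometric rate.

For $d\ge2$ our results cover bounded sets with a fixed exterior, regular families with finite envelope, and compact parameter sets with finite envelope. We have not described all infinite envelopes in these dimensions. By Example 1, a bijection for them would have to include further data.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1** (a) Since $\Theta$ is bounded above, $\phi(z)\le\phi(x)+\tau(z-x)$ for $z\ge x\in J$. So $\beta=\infty$. Monotone convergence, applied on each half-line, shows that $\psi'(\theta)$ tends to the mean of $P_\tau$ as $\theta\uparrow\tau$. The logarithm of $db/dP_\tau$ is $\phi(z)+\psi(\tau)-\tau z$. This is nonnegative and nonincreasing on $J$, which gives the comparison.

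(b) Let $s=\sup\operatorname{supp}\nu$. Since $H$ is closed, either $\tau=\infty$, or $\tau<\infty$ and $\psi(\theta)\to\infty$ as $\theta\uparrow\tau$. In both cases

$$P_\theta((-\infty,y])\to0\quad\text{as }\theta\uparrow\tau,\text{ for every }y<s. \tag{8}$$

The distributions $P_\theta$ increase stochastically with $\theta$, so their means increase to $s$. If $s=\infty$, this gives $\beta=\infty$.

If $s<\infty$, then $L_\nu$ is finite to the right of every point of $\Theta$, so $\tau=\infty$. Moreover $\psi(\theta)-\theta s$ decreases to $\log\nu(\{s\})$. Hence $\phi(s)=-\log\nu(\{s\})$, the generator is infinite beyond $s$, and $\beta=s$.

If $\beta$ is an atom, it follows that $b(\{\beta\})=1$. The generator is then bounded near $\beta$, so $b$ is finite there. Otherwise (8) and $P_\theta\le b$ give $b((y,\beta))\ge1$ for every $y<\beta$. These intervals decrease to the empty set, so each has infinite mass. ■

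**Proof of Lemma 2** For $y\ge z$,

$$\frac{dP^x}{dP^z}(y)=\exp\big(-d_\phi(z,x)-(\phi'(z)-\phi'(x))(y-z)\big)\le e^{-d_\phi(z,x)}.$$

Integrating against $P^z$ gives the first claim. Applying it on both sides of $x$ gives $P^x(d_\phi(\cdot,x)>t)\le2e^{-t}$ for $t>0$. Integration over $t$ gives the second. ■

## Appendix B. Proof of Lemma 3

If $P=Q$, then (a) is clear. In (b) we then have $Q(I)=0$, so both sides vanish. Assume $P\ne Q$.

(a) The set $\{\rho<1\}$ is a nonempty interval with endpoints $z_-<z_+$. They are not both infinite, since $\int\rho\,dQ=1$. If only $z_+$ were infinite, the function $(\rho-1)(z_--z)$ would be nonnegative with zero $Q$-integral. Then $P-Q$ would be concentrated at $z_-$, and so would vanish. By symmetry, both endpoints are finite.

Put $w(z)=(z-z_-)(z-z_+)$. Since the masses and means agree,

$$G:=V'-V=\int(\rho-1)\,w\,dQ, \tag{9}$$

and the integrand is nonnegative. If $G=0$, then $P-Q$ is concentrated on $\{z_-,z_+\}$ and has zero mass and mean, so $P=Q$. Hence $G>0$.

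(b) Let $A=\int\operatorname{dist}(z,\mathbb R\setminus I)\,dQ$, which we may assume is positive. Since $I\subseteq[0,\infty)$, we have $A\le x$. Put $\lambda=z_+-z_-$.

For $z\in I$, the larger of $z-z_-$ and $z_+-z$ is at least $\lambda/2$. The smaller is at least $\operatorname{dist}(z,\mathbb R\setminus I)$. So (9) gives

$$G\ge\kappa\lambda A/2 .$$

Now let $z\in D$ satisfy $|z-x|\ge2\lambda$. Then $w(z)\ge(z-x)^2/4$. On the way from $x$ to $z$, the function $\rho$ rises from at most $1-\kappa$ to $1$ within distance $\lambda$. Convexity then gives $\rho(z)\ge1+\kappa$. By (9), these points contribute at most $4G/\kappa$ to $V$.

The remaining points contribute at most

$$2\lambda\int|z-x|\,dQ\le4\lambda x\le\frac{8xG}{\kappa A}.$$

Therefore

$$V'=V+G\le\Big(5+\frac{8x}A\Big)\frac G\kappa\le\frac{13\,xG}{\kappa A},$$

which is the claimed inequality. ■
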